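\documentclass[11pt,letterpaper]{article}
\usepackage[T1]{fontenc}
\usepackage[utf8]{inputenc}
\usepackage{lmodern,microtype}
\usepackage[margin=1in]{geometry}
\usepackage{amsmath,amssymb,amsthm,mathtools,enumitem,xcolor}
\usepackage[authoryear,round]{natbib}
\usepackage[colorlinks=true,linkcolor=blue!45!black,citecolor=blue!45!black]{hyperref}
\setlist{topsep=4pt,itemsep=3pt,parsep=0pt}
\newtheorem{theorem}{Theorem}[section]
\newtheorem{proposition}[theorem]{Proposition}
\newtheorem{lemma}[theorem]{Lemma}
\newtheorem{corollary}[theorem]{Corollary}
\theoremstyle{remark}
\newtheorem{remark}[theorem]{Remark}
\newcommand{\R}{\mathbb R}
\newcommand{\one}{\mathbf 1}
\newcommand{\norm}[1]{\left\lVert#1\right\rVert}
\newcommand{\ip}[2]{\langle#1,#2\rangle}
\newcommand{\eps}{\varepsilon}
\newcommand{\Om}{\overline\Omega}
\newcommand{\cL}{\mathcal L}
\newcommand{\cS}{\mathcal S}
\newcommand{\cR}{\mathcal R}
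\newcommand{\cX}{\mathcal X}
\newcommand{\cY}{\mathcal Y}
\DeclareMathOperator{\cof}{cof}
\DeclareMathOperator{\Stat}{Stat}
\title{\bfseries Training Convex Equilibrium Potentials for Monge--Amp\`ere:\\
Convergence for Rank-One Networks and Smooth Data}
\author{Claude}
\date{Autonomous unpublished manuscript}
\begin{document}
\maketitle

\begin{abstract}
Convex neural networks for the Monge--Amp\`ere equation can be certified after training, but certification does not explain whether training will succeed. We prove convergence of training for softplus equilibrium networks with a nonnegative rank-one recurrent matrix. The domain is smooth and uniformly convex, the data are smooth, and the right-hand side is positive. The inner weights are fixed on fine nets. The recurrent gain and the contraction bound $q<1$ must be large enough for the problem, but do not depend on the accuracy. For the sampled least-squares loss, with a boundary weight that grows with the resolution, we show that first-order stationarity controls the loss on an explicit sublevel set. Projected gradient descent, started at a paraboloid and combined with continuation in the data, then reaches error $\eps$ in $C^2$ with $O(\eps^{-\gamma})$ units, $O(\eps^{-\gamma})$ sample points and $O(\eps^{-2-\gamma})$ steps, for every $\gamma>0$. For an exactly integrated Sobolev loss on the logarithm of the determinant, continuation is unnecessary: below any level prescribed before the network is chosen, all stationary points approximate the solution to every algebraic order. The proofs use the fact that recurrent units act as localized bumps on the graph of a convex function, which removes the obstruction created by the sign constraints. Without recurrent units the conclusions are false.
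\end{abstract}

\section{Introduction}\label{sec:intro}

On a bounded convex domain $\Omega\subset\R^n$, $n\ge2$, consider the problem of finding a convex function $u^*$ with
\begin{equation}\label{eq:pde}
\det D^2u^*=f\quad\text{in }\Omega,\qquad u^*=g\quad\text{on }\partial\Omega.
\end{equation}
Input convex neural networks (ICNNs) are natural trial functions, because sign constraints on their weights keep every iterate convex \citep{amos2017,nystrom2023}. \citet{vazquez2026} replace the layers of an ICNN by the equilibrium
\begin{equation}\label{eq:general}
z=\phi(Wz+Ax+b),\qquad u_\theta(x)=w^\top z+a^\top x+c,
\end{equation}
where $\phi(s)=\log(1+e^s)$, $W\ge0$, $w\ge0$ and $\norm W_\infty\le q<1$. The parameters are fitted on finite sets $X\subset\Omega$ and $Y\subset\partial\Omega$ through a loss of the form
\begin{equation}\label{eq:loss}
\cL(\theta)=\frac1{|X|}\sum_{x\in X}\bigl(\det D^2u_\theta(x)-f(x)\bigr)^2
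+\frac\lambda{|Y|}\sum_{x\in Y}\bigl(u_\theta(x)-g(x)\bigr)^2 .
\end{equation}
Those authors bound the curvature of $u_\theta$ and certify the error of a network that has already been trained. They leave open whether training on \eqref{eq:loss} converges, and how the approximation, optimization and sampling errors behave along the way.

There are three difficulties. The loss is not convex, even as a function of $u_\theta$. It sees only finitely many points. Finally, the sign constraints can stop descent far from the solution, since a weight that has reached zero can move in only one direction. Width alone does not cure this: an ICNN with one hidden layer stays a fixed distance from some smooth solutions of \eqref{eq:pde}.

We overcome these difficulties when $W$ has rank one and is tied to the readout. The equilibrium then reduces to a scalar equation
\begin{equation}\label{eq:model}
\begin{gathered}
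u_\theta(x)=\Phi_\theta(x,u_\theta(x)),\\
\Phi_\theta(x,y)=\sum_{r\in\mathcal I}w_r\,\phi(\kappa y+\omega_r\cdot\bar x)
+\sum_{r\in\mathcal O}w_r\,\phi(\omega_r\cdot\bar x)+\alpha\cdot\bar x ,
\end{gathered}
\end{equation}
where $\bar x=(x,1)$. The units in $\mathcal I$ are recurrent, with gain $\kappa$, and those in $\mathcal O$ are feedforward. The trained parameters are $\theta=(w,\alpha)$.

Two observations drive the analysis. First, $\Phi_\theta$ is linear in $\theta$, although $u_\theta$ is not. Moving $\theta$ toward any other parameter $\tilde\theta$ therefore changes the potential at the rate
\begin{equation}\label{eq:direction}
\dot u=\frac{\Phi_{\tilde\theta}(\cdot,u_\theta)-u_\theta}{1-\partial_y\Phi_\theta(\cdot,u_\theta)} .
\end{equation}
This direction is always feasible, and it is a positive multiple of $u_{\tilde\theta}-u_\theta$ at every point. Second, let $v$ be uniformly convex and let $\ell$ be one of its tangent planes. Then
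\[
\phi\bigl(\kappa(v-\ell)\bigr)=\kappa(v-\ell)+\phi\bigl(-\kappa(v-\ell)\bigr),
\]
and the last term is a bump concentrated at the point of contact. Nonnegative combinations of bumps approximate any positive smooth function, and the bias can subtract a constant. In this way the sign constraints cease to restrict the first variation.

We combine these facts with elliptic estimates, for smooth data with $f>0$ on a smooth uniformly convex domain. The gain $\kappa$ and the bound $q$ are chosen large enough for the problem. A resolution $R$ then fixes the nets of inner weights, the quality of the samples and the boundary weight $\lambda$. For every $K$ and all large $R$, Theorem~\ref{thm:domination} gives
\[
\cL(\theta)\le\frac{\Stat(\cL,\theta)}{1-q}+R^{-2K}
\]
on an explicit small sublevel set, where $\Stat$ vanishes at constrained stationary points. Deforming the data gradually from those of a paraboloid keeps the iterates in this set. As a result, projected gradient descent reaches error $\eps$ in $C^2(\Om)$ with $O(\eps^{-\gamma})$ units and sample points and $O(\eps^{-2-\gamma})$ steps, for every $\gamma>0$. The starting point need not be close to $u^*$.

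Continuation serves only to keep the iterates regular. If the loss is an exactly integrated Sobolev norm of the logarithmic residual, the loss itself provides this regularity. We prove that it has no spurious stationary points below any prescribed level, once $\kappa$, $q$ and $R$ are large enough for that level.

\subsection{Related work}
\paragraph{Convex networks.}
Deep ICNNs approximate all Lipschitz convex functions on compact convex sets, through maxima of affine functions \citep{chen2019}, and \citet{park2026} give rates for this construction. \citet{bakaev2025} prove depth lower bounds for exact representation. The limitation of one hidden layer is a form of the classical fact that zonoids are not dense among convex bodies \citep{schneider2014}. These results concern the existence of good parameters. Our question is whether descent finds them.

\paragraph{Convergence of training.}
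Gradient methods for wide networks are known to converge on residual losses of linear equations \citep{luo2020,jiang2023}. The constant tangent kernel behind such arguments is lost for nonlinear equations \citep{bonfanti2024}. For equilibrium models, \citet{kawaguchi2021} and \citet{gao2022} prove global convergence in supervised learning without sign constraints, and \citet{borisevich2026} develops a continuation framework for certified inference and training. Formula \eqref{eq:direction} plays the part that the performance difference lemma plays in the gradient domination theory of policy gradients \citep{kakade2002,agarwal2021}. Here the loss contains derivatives of $\dot u$, so a pointwise sign is not enough.

\paragraph{Residual methods for Monge--Amp\`ere.}
\citet{nystrom2023} and \citet{vazquez2026} convert small residuals into small errors; \citet{mukherjee2026} study that step for other equations. The closest landscape result is due to \citet{esteve2026}. They show that uniformly convex $C^3$ critical points of a least-squares functional solve the equation, and that degenerate spurious critical points exist. Their variations range over a function space. Ours are confined to a cone generated by finitely many units, and the estimate must be uniform along training. The continuity method goes back, for this problem, to \citet{cns1984}; see \citet{loeper2005} for a related damped Newton method and \citet{krishnapriyan2021} for continuation as a training strategy. Sobolev losses were proposed by \citet{czarnecki2017}. We know of no earlier convergence theorem for training a convex network on \eqref{eq:pde}.

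\subsection{Organization and scope}
Section~\ref{sec:prelim} fixes the hypotheses, and Section~\ref{sec:directions} constructs feasible directions. Section~\ref{sec:domination} proves gradient domination for the sampled loss, which Section~\ref{sec:procedure} turns into a training procedure with rates. Section~\ref{sec:sobolev} treats the Sobolev loss. The appendices contain the approximation lemmas, the inverse estimates and the Sobolev argument. The results are asymptotic, in fixed dimension and exact arithmetic. They do not cover an untied matrix $W$, or the loss \eqref{eq:loss} from a distant starting point without continuation.

\section{Assumptions, notation and the scalar equilibrium}\label{sec:prelim}

We assume throughout that
\begin{equation}\tag{D}\label{eq:D}
\begin{gathered}
\Omega\text{ is bounded and convex, and }\partial\Omega\text{ is }C^\infty\text{ with positive principal curvatures},\\
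f\in C^\infty(\Om),\qquad f>0\text{ on }\Om,\qquad g\in C^\infty(\partial\Omega).
\end{gathered}
\end{equation}
Coordinates are scaled so that $\norm x_1\le1/2$ on $\Om$, and $|x|$ is the Euclidean norm. We use the following theorem of \citet{cns1984}, with higher derivatives supplied by Schauder theory; see also \citet{figalli2017}.

\begin{theorem}[Classical solvability]\label{thm:cns}
Under \eqref{eq:D}, problem \eqref{eq:pde} has a unique convex solution $u^*\in C^\infty(\Om)$. For $j\ge3$, an upper bound for $\norm{u^*}_{C^j}$ and a positive lower bound for $D^2u^*$ depend only on $\Omega$, $j$, $\min f$, $\norm f_{C^{j+1}}$ and $\norm g_{C^{j+1}}$.
\end{theorem}

The network \eqref{eq:model} has $m=|\mathcal I|+|\mathcal O|$ units. Fix $\kappa\ge1$, $q\in(0,1)$ and a resolution $R\ge1$, and put $\delta=1-q$. The parameters range over the compact convex set
\begin{equation}\tag{H}\label{eq:H}
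\Theta=\bigl\{(w,\alpha)\in\R^m\times\R^{n+1}:\ w\ge0,\ \kappa\norm w_1\le q,\ \norm\alpha_\infty\le R\bigr\}.
\end{equation}
A \emph{net} of a cube is a finite subset that comes within distance $1/R$ of every point of the cube, in the maximum norm. We require that
\begin{equation}\tag{N}\label{eq:N}
\{\omega_r\}_{r\in\mathcal I}\text{ is a net of }[-\kappa^2,\kappa^2]^{n+1},\qquad
\{\omega_r\}_{r\in\mathcal O}\text{ is a net of }[-R,R]^{n+1}.
\end{equation}
For fixed $\kappa$, regular grids achieve this with $m=O(R^{2n+2})$.

The model is the case $W=\kappa\one_{\mathcal I}w^\top$ of \eqref{eq:general}, with $\kappa\alpha$ absorbed into the input weights of the recurrent units. In particular $\norm W_\infty=\kappa\norm w_1\le q$. The function $\Phi_\theta$ is jointly convex in $(x,y)$ and is a nondecreasing $q$-contraction in $y$. Hence its iterates are convex in $x$, and so is their limit $u_\theta$. Define
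\[
B_\theta(x,y)=1-\partial_y\Phi_\theta(x,y)\in[\delta,1].
\]
By the implicit function theorem, $u_\theta(x)$ is smooth in $(x,\theta)$.

Unless stated otherwise, constants $C$ and thresholds $R_0$ may depend on $\Omega,f,g,\kappa,q$ and on an integer order $K$. They never depend on $R$, $m$, $\theta$, the nets or the samples.

\begin{lemma}[Derivative bounds]\label{lem:derivatives}
Assume \eqref{eq:N} and let $\theta\in\Theta$. On $\Om\times\R$, the derivatives of $B_\theta$ of order $j$ in $(x,y)$ are bounded by $C_j$. On $\Om$ one has $|u_\theta|\le CR$, and every partial derivative of $u_\theta(x)$ of total order $j\ge1$ in $(x,\theta)$ is bounded by $C_jR^j$.
\end{lemma}
\begin{proof}
Only recurrent units enter $B_\theta$. Their inner weights are bounded by $\kappa^2$, and $\norm w_1\le1$. This gives the first claim. Next, $|u_\theta(x)|\le|\Phi_\theta(x,0)|/\delta\le CR$. For $|y|\le CR$, a derivative of $\Phi$ of positive order with $i$ differentiations in $(x,\theta)$ is $O(R^i)$. Differentiate \eqref{eq:model} $j$ times, divide by $B_\theta\ge\delta$, and use induction on $j$.
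\end{proof}

For a loss $F$ that is differentiable at $\theta\in\Theta$, we measure stationarity by the Frank--Wolfe quantity
\[
\Stat(F,\theta)=\max_{\tilde\theta\in\Theta}\ \ip{\nabla F(\theta)}{\theta-\tilde\theta}.
\]
It is nonnegative, and it vanishes exactly at the first-order stationary points of $F$ on $\Theta$. These include all local minimizers.

\section{Feasible directions and comparison networks}\label{sec:directions}

\begin{lemma}[First variation]\label{lem:direction}
Let $\theta,\tilde\theta\in\Theta$, let $u=u_\theta$, and let $\dot u$ be the derivative of $u_\theta$ in the direction $\tilde\theta-\theta$. For any function $v$, with $e=v-u$,
\begin{equation}\label{eq:variation}
\dot u=\rho\,e+\frac{\Phi_{\tilde\theta}(\cdot,v)-v}{B_\theta(\cdot,u)},
\qquad
\rho=\frac{\int_0^1B_{\tilde\theta}(\cdot,u+se)\,ds}{B_\theta(\cdot,u)}\ge\delta .
\end{equation}
Under \eqref{eq:N}, $\rho(x)$ is a smooth function of $(x,u(x),v(x))$ whose derivatives are bounded independently of $R$, $\theta$ and $\tilde\theta$.
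\end{lemma}
\begin{proof}
Differentiating \eqref{eq:model} gives $B_\theta(\cdot,u)\dot u=\Phi_{\tilde\theta}(\cdot,u)-\Phi_\theta(\cdot,u)$, which is \eqref{eq:direction}. The function $y\mapsto\Phi_{\tilde\theta}(x,y)-y$ has derivative $-B_{\tilde\theta}(x,y)$. Integrating from $u(x)$ to $v(x)$ gives \eqref{eq:variation}. The last claim follows from Lemma~\ref{lem:derivatives}.
\end{proof}

We shall choose $\tilde\theta$ so that the defect $\Phi_{\tilde\theta}(\cdot,v)-v$ is a prescribed small function. This takes two approximation lemmas, proved in Appendix~\ref{app:approx}. The first says that feedforward units with nonnegative weights reproduce every smooth function near a paraboloid.

\begin{lemma}[Feedforward units]\label{lem:ridge}
There is $c_0=c_0(\Omega)>0$ with the following property. Let $H\in C^\infty(\Om)$ satisfy $\norm{H-|x|^2/2}_{C^{n+3}}\le c_0$. For every $K$ and $R\ge R_0$, under \eqref{eq:N}, there are $w_r\ge0$ and $\alpha$ with
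\[
\sum_{r\in\mathcal O}w_r\le\frac CR,\qquad|\alpha|\le C,\qquad
\Bigl\lVert\sum_{r\in\mathcal O}w_r\phi(\omega_r\cdot\bar x)+\alpha\cdot\bar x-H\Bigr\rVert_{C^K(\Om)}\le R^{-K}.
\]
Here $C$ and $R_0$ depend only on $\Omega$, $K$ and a bound for finitely many derivatives of $H$.
\end{lemma}

The second says that recurrent units bridge the difference between a paraboloid and any function in
\[
\mathcal V_M=\bigl\{v\in C^\infty(\Om):\ \norm v_{C^{n+6}}\le M,\ D^2v\succeq I/M\bigr\}.
\]

\begin{lemma}[Recurrent units]\label{lem:caps}
There is $C_0=C_0(\Omega,M)$ with the following property. For $v\in\mathcal V_M$ and $\kappa\ge C_0$, there are a number $0\le c\le C_0$ and a nonnegative measure $\nu$ on $[-\kappa^2,\kappa^2]^{n+1}$, of mass at most $C_0\kappa^{n/2}$, such that
\[
\Bigl\lVert\int\phi(-\kappa v-\omega\cdot\bar x)\,d\nu(\omega)-\bigl(v-\tfrac12|x|^2+c\bigr)\Bigr\rVert_{C^{n+3}(\Om)}\le C_0\kappa^{-1/2}.
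\]
\end{lemma}

Choose $\kappa_0(M)\ge C_0$ so that $C_0\kappa^{-1/2}\le c_0/2$ and $1+C_0\kappa^{1+n/2}\le\kappa^{n+1}/2$ for all $\kappa\ge\kappa_0(M)$. We call $(\kappa,q)$ \emph{admissible for $M$} if
\begin{equation}\label{eq:admissible}
\kappa\ge\kappa_0(M),\qquad 0<\delta\le\kappa^{-n-1}.
\end{equation}

\begin{proposition}[Comparison networks]\label{prop:comparison}
Let $(\kappa,q)$ be admissible for $M$. Let $v\in\mathcal V_M$, and let $\psi\in C^\infty(\Om)$ satisfy $\norm\psi_{C^{n+3}}\le c_0\delta/2$. For every $K$ and $R\ge R_0$, under \eqref{eq:N}, there is $\tilde\theta\in\Theta$ with
\[
\norm{\Phi_{\tilde\theta}(\cdot,v)-v-\psi}_{C^K(\Om)}\le R^{-K}.
\]
The threshold depends on $v$ and $\psi$ only through $M$ and a bound for finitely many derivatives.
\end{proposition}
\begin{proof}
Take $\nu$ and $c$ from Lemma~\ref{lem:caps}. Move the mass of $\nu$ to nearest points of the recurrent net, obtaining masses $\nu_r\ge0$. The function
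\[
G=\sum_{r\in\mathcal I}\nu_r\,\phi(-\kappa v-\omega_r\cdot\bar x)
\]
is within $c_0/2+C/R$ of $v-|x|^2/2+c$ in $C^{n+3}$. Put $s=(1+\kappa\sum_r\nu_r)^{-1}$, so that $2\delta\le s\le1$ by \eqref{eq:admissible}. Give the recurrent units the weights $\tilde w_r=s\nu_r$. Then $\kappa\sum_{r\in\mathcal I}\tilde w_r=1-s$, and the identity $\phi(y)=y+\phi(-y)$ yields
\[
\sum_{r\in\mathcal I}\tilde w_r\,\phi(\kappa v+\omega_r\cdot\bar x)=(1-s)v+sG+\alpha'\cdot\bar x,
\qquad|\alpha'|\le C .
\]
Set $H=v-G+c+\psi/s$. For large $R$,
\[
\norm{H-|x|^2/2}_{C^{n+3}}\le c_0/2+C/R+c_0/4\le c_0,
\]
and each derivative of $H$ is bounded independently of $R$. Apply Lemma~\ref{lem:ridge} to $H$, multiply the resulting network by $s$, and subtract $\alpha'\cdot\bar x+sc$ from its affine part. Up to an error $R^{-K}$ in $C^K$, this gives
\[
\Phi_{\tilde\theta}(\cdot,v)=(1-s)v+sG+sH-sc=v+\psi .
\]
Finally, $\kappa\norm{\tilde w}_1\le1-2\delta+C/R\le q$ and $\norm{\tilde\alpha}_\infty\le C\le R$ for large $R$.
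\end{proof}

The recurrent units cannot be omitted. The following classical obstruction rules out convergence for every loss and every optimizer.

\begin{proposition}[One hidden layer is insufficient]\label{prop:shallow}
For every domain as in \eqref{eq:D} there are data satisfying \eqref{eq:D} such that $\norm{u_\theta-u^*}_{L^\infty(\Omega)}\ge1/8$ whenever $\mathcal I=\emptyset$ and $w\ge0$, regardless of the width and the inner weights.
\end{proposition}
\begin{proof}
Take a nondegenerate triangle $x_1,x_2,x_3$ in $\Omega$ with centroid $x_0$, and put
\[
\Pi(u)=3u(x_0)+\sum_iu(x_i)-2\sum_{i<j}u\Bigl(\frac{x_i+x_j}2\Bigr).
\]
The inequality of \citet{popoviciu1965} states that this expression is nonnegative for convex functions of one variable. Hence $\Pi(u_\theta)\ge0$. Extend the barycentric coordinates to affine functions $\ell_i$ on $\R^n$, and let $v=\max_i(1-3\ell_i)$. Then $\Pi(v)=-3$. The absolute values of the coefficients of $\Pi$ sum to $12$, so $\norm{u_\theta-v}_{L^\infty(\Omega)}\ge1/4$. Choose a smooth uniformly convex $u^*$ within $1/8$ of $v$, and let it define $f$ and $g$.
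\end{proof}

\section{Gradient domination for the sampled loss}\label{sec:domination}

Join the data of a paraboloid to the prescribed data by
\[
f_t=1-t+tf,\qquad g_t=(1-t)|x|^2/2+tg,\qquad0\le t\le1,
\]
and let $v_t$ be the corresponding solution. Thus $v_0=|x|^2/2$ and $v_1=u^*$. By Theorem~\ref{thm:cns}, the $v_t$ are bounded in every $C^j$ and lie in a single class $\mathcal V_{M_*}$, with $M_*=M_*(\Omega,f,g)$. Let $\cL_t$ be the loss \eqref{eq:loss} for the data $(f_t,g_t)$.

Write $\ip\cdot\cdot_X$ and $\ip\cdot\cdot_Y$ for averages of products over the samples. Write $\ip\cdot\cdot_\Omega$ and $\ip\cdot\cdot_\partial$ for averages with respect to volume and surface measure. The associated norms carry the same subscripts. With $h=R^{-4n-5}$, we assume
\begin{equation}\tag{Q}\label{eq:Q}
\begin{gathered}
\lambda=R^8,\qquad
|\ip\chi1_X-\ip\chi1_\Omega|\le h\norm\chi_{C^1(\Om)},\\
|\ip\chi1_Y-\ip\chi1_\partial|\le h\norm\chi_{C^1(\partial\Omega)}
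\end{gathered}
\end{equation}
for all $C^1$ functions $\chi$. For $N\ge2$ independent uniform points, the expected Wasserstein-1 error is $O(N^{-1/n}\log N)$ \citep{fournier2015}. Samples of size $\lceil h^{-n-1}\rceil$ therefore satisfy these inequalities with probability tending to one.

\begin{lemma}[Inverse and sampling estimates]\label{lem:inverse}
Assume \eqref{eq:Q}. Let $\chi,\chi'$ be smooth on $\Om$, with $C^j$ norms at most $C_jR^{j+2n}$ for every $j$. For $s\ge0$, every $K$ and $R\ge R_0$,
\begin{gather}
\norm\chi_{H^s}\le CR^{2s}\norm\chi_\Omega+R^{-K},\label{eq:inverse}\\
|\ip\chi{\chi'}_X-\ip\chi{\chi'}_\Omega|\le CR^{-1}\bigl(\norm\chi_\Omega+R^{-K}\bigr)\bigl(\norm{\chi'}_\Omega+R^{-K}\bigr),\label{eq:products}\\
\norm\chi_\Omega\le2\norm\chi_X+R^{-K},\qquad\norm\chi_X\le2\norm\chi_\Omega+R^{-K}.\label{eq:equivalent}
\end{gather}
The same estimates hold on $\partial\Omega$ with the sample $Y$. Here $C$ and $R_0$ also depend on $s$ and on finitely many $C_j$.
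\end{lemma}
\noindent See Appendix~\ref{app:inverse} for the proof.

\begin{theorem}[Gradient domination]\label{thm:domination}
Assume \eqref{eq:D}, and let $(\kappa,q)$ be admissible for $M_*$. For every $K\ge4n+5$ there are $C$ and $R_0$ such that the following holds for $R\ge R_0$, under \eqref{eq:N} and \eqref{eq:Q}. If $t\in[0,1]$, $\theta\in\Theta$ and $\cL_t(\theta)\le h^2$, then
\begin{equation}\label{eq:domination}
\boxed{\ \cL_t(\theta)\le\delta^{-1}\Stat(\cL_t,\theta)+R^{-2K}.\ }
\end{equation}
Moreover, with $\sigma=\cL_t(\theta)^{1/2}+R^{-K}$,
\begin{equation}\label{eq:errors}
\norm{u_\theta-v_t}_{H^2(\Omega)}\le C\sigma,\qquad
\norm{u_\theta-v_t}_{C^2(\Om)}\le CR^{4n+4}\sigma .
\end{equation}
\end{theorem}

The term $\rho e$ in \eqref{eq:variation} reduces the high-frequency part of the residual, because $\rho$ is positive. The derivatives of $\rho$ create lower-order terms of unknown sign. We overcome them by prescribing a low-frequency defect $\psi$.

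\begin{proof}
Write $u=u_\theta$, $v=v_t$, $e=v-u$, $r=\det D^2u-f_t$ and $\cL=\cL_t(\theta)$. Then $\cL=\norm r_X^2+\lambda\norm e_Y^2$ and $\sigma\le2h$. By Lemma~\ref{lem:derivatives}, Lemma~\ref{lem:inverse} applies to $r$ and to the derivatives of $e$ of order at most two. We use it with order $K+5$, so its additive errors are at most $\sigma R^{-5}$. All constants are uniform in $t$.

\emph{Step 1: closeness in $C^2$.}
By \eqref{eq:equivalent} and \eqref{eq:inverse},
\begin{equation}\label{eq:continuous}
\norm r_\Omega\le C\sigma,\qquad\norm e_\partial\le C\sigma R^{-4},\qquad
\norm e_{H^{3/2}(\partial\Omega)}\le C\sigma/R .
\end{equation}
Using \eqref{eq:inverse} with $s=n$ and Sobolev embedding, we obtain
\[
b:=\norm r_{L^\infty(\Omega)}+\norm e_{L^\infty(\partial\Omega)}\le CR^{2n}\sigma .
\]
Put $v_\pm=v\pm b\pm C'b(1-|x|^2)$. For a sufficiently large $C'=C'(M_*,n)$ and all large $R$, both functions are convex and
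\[
\det D^2v_+\le f_t-b\le\det D^2u\le f_t+b\le\det D^2v_- .
\]
Also $v_-\le u\le v_+$ on $\partial\Omega$. The comparison principle \citep[Theorem 2.10]{figalli2017} extends these inequalities to $\Omega$, so $\norm e_{L^\infty}\le Cb$. Now \eqref{eq:inverse} with $s=n+2$ gives
\begin{equation}\label{eq:close}
\norm e_{C^2}\le CR^{4n+4}\sigma\le C/R .
\end{equation}

\emph{Step 2: linear estimates.}
Let $L=\cof(D^2v):D^2$. This operator is uniformly elliptic. It has divergence form, because the rows of $\cof(D^2v)$ are divergence free. By \eqref{eq:close},
\begin{equation}\label{eq:linearized}
Le=-r+O(|D^2e|/R).
\end{equation}
The $H^2$ estimate for the Dirichlet problem \citep[Chapter 8]{gilbarg2001} and \eqref{eq:continuous} give $\norm e_{H^2}\le C\sigma+C\norm e_{H^2}/R$. This completes the proof of \eqref{eq:errors}.

Fix $\eta>0$. By Rellich's theorem, the $L^2(\Omega)$-orthogonal projection $P$ onto polynomials of sufficiently high degree satisfies $\norm{(I-P)\chi}_\Omega\le\eta\norm\chi_{H^1}$ for all $\chi\in H^1$. Let $e_0$ solve $Le_0=-r$ with zero boundary values. Integration by parts gives
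\[
\norm{e_0}_{H^1}^2\le C|\ip r{e_0}_\Omega|\le C\bigl(\norm{Pr}_\Omega+\eta\norm r_\Omega\bigr)\norm{e_0}_{H^1}.
\]
By \eqref{eq:continuous} and \eqref{eq:linearized}, $\norm{e-e_0}_{H^2}\le C\sigma/R$. Hence
\begin{equation}\label{eq:lower}
\norm e_{H^1}\le C\bigl(\norm{Pr}_\Omega+\eta\sigma+\sigma/R\bigr).
\end{equation}

\emph{Step 3: a feasible direction.}
Fix $\Lambda>0$. From now on $C_*$ denotes constants that may depend on $\eta$ and $\Lambda$, while $C$ and $C_1$ do not. Let $\chi$ solve $L\chi=-Pr$ with zero boundary values, and put
\[
\psi=\Lambda B_\theta(\cdot,v)\chi .
\]
The range of $P$ is finite dimensional. By Schauder estimates and Lemma~\ref{lem:derivatives}, each $C^j$ norm of $Pr$, $\chi$ and $\psi$ is therefore at most $C_*\sigma$, with $C_*$ depending on $j$. For large $R$, Proposition~\ref{prop:comparison} applies with order $K+5$. For the resulting $\tilde\theta$, Lemma~\ref{lem:direction} and \eqref{eq:close} give
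\begin{equation}\label{eq:udot}
\dot u=\rho e+\Lambda\rho'\chi+\xi,\qquad\rho'=\frac{B_\theta(\cdot,v)}{B_\theta(\cdot,u)},
\end{equation}
where
\[
\rho\ge\delta,\qquad\norm\rho_{C^2}\le C,\qquad\norm{\rho'-1}_{C^2}\le C/R,\qquad\norm\xi_{C^2}\le C\sigma R^{-5}.
\]

\emph{Step 4: descent.}
The derivative of $r$ in the direction $\tilde\theta-\theta$ is $\dot r=\cof(D^2u):D^2\dot u$. Its coefficients differ from those of $L$ by $O(1/R)$. By \eqref{eq:linearized} and \eqref{eq:udot},
\[
\dot r=-\rho r-\Lambda Pr+\mathcal E,\qquad
|\mathcal E|\le C\bigl(|e|+|\nabla e|+|D^2e|/R\bigr)+C_*\sigma/R .
\]
Estimates \eqref{eq:equivalent}, \eqref{eq:errors} and \eqref{eq:lower} imply
\[
\norm{\mathcal E}_X\le C_1\bigl(\norm{Pr}_\Omega+\eta\sigma\bigr)+C_*\sigma/R .
\]
By \eqref{eq:products}, $\ip r{Pr}_X\ge\norm{Pr}_\Omega^2-C_*\sigma^2/R$. On the boundary $\dot u=\rho e+\xi$, and $\lambda|\ip e\xi_Y|\le C\sigma^2/R$. Therefore
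\begin{align*}
\tfrac12\Stat(\cL_t,\theta)&\ge-\ip r{\dot r}_X+\lambda\ip e{\dot u}_Y\\
&\ge\delta\cL+\Lambda\norm{Pr}_\Omega^2-C_1\sigma\norm{Pr}_\Omega-C_1\eta\sigma^2-C_*\sigma^2/R\\
&\ge\delta\cL-\Bigl(\frac{C_1^2}{4\Lambda}+C_1\eta+\frac{C_*}R\Bigr)\sigma^2 .
\end{align*}
Choose $\Lambda$ and $\eta$, and then $R_0$, so that the last bracket is at most $\delta/4$. Since $\sigma^2\le2\cL+2R^{-2K}$, inequality \eqref{eq:domination} follows.
\end{proof}

\begin{remark}
The theorem is a statement about one network at a time, and it uses stationarity only in $(w,\alpha)$. It therefore also applies to a network whose inner weights have been trained, provided they still satisfy \eqref{eq:N}.
\end{remark}

\section{Training procedure and convergence rates}\label{sec:procedure}

Fix a tolerance $\tau$ with $R^{-K}\le\tau\le h$, and let $J=\lceil R^{4n+10}\rceil$.
\begin{enumerate}
\item Start at any $\theta_0\in\Theta$ with $\cL_0(\theta_0)\le h^2/4$.
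\item For $j=1,\dots,J$, start at $\theta_{j-1}$ and iterate
\begin{equation}\label{eq:pgd}
\theta\leftarrow\operatorname{Proj}_\Theta\bigl(\theta-\beta^{-1}\nabla\cL_{j/J}(\theta)\bigr),\qquad\beta=mR^{4n+4},
\end{equation}
until $\cL_{j/J}(\theta)\le\tau^2/4$. Call the result $\theta_j$.
\item Return $u_{\theta_J}$.
\end{enumerate}
The projection is Euclidean. For large $R$, Lemma~\ref{lem:ridge} with $H=|x|^2/2$ and order $4n+10$ supplies a starting point. Its weights are quadrature weights for a constant density, and they do not depend on $f$ or $g$.

\begin{theorem}[Convergence of training]\label{thm:training}
Assume \eqref{eq:D}, and let $(\kappa,q)$ be admissible for $M_*$. For every $K\ge4n+5$ and $R\ge R_0$, under \eqref{eq:N} and \eqref{eq:Q}, the procedure terminates after at most $CmR^{8n+16}\tau^{-2}$ gradient steps, and
\begin{equation}\label{eq:final}
\norm{u_{\theta_J}-u^*}_{H^2(\Omega)}\le C\tau,\qquad
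\norm{u_{\theta_J}-u^*}_{C^2(\Om)}\le CR^{4n+4}\tau .
\end{equation}
The bounds \eqref{eq:final} also hold if step 2 is replaced by any method that returns $\theta_j\in\Theta$ with
\[
\cL_{j/J}(\theta_j)\le\cL_{j/J}(\theta_{j-1}),\qquad\Stat(\cL_{j/J},\theta_j)\le\delta\tau^2/8 .
\]
\end{theorem}
\begin{proof}
Apply Theorem~\ref{thm:domination} with order $K+1$. For large $R$ it gives
\begin{equation}\label{eq:working}
\cL_t\le\delta^{-1}\Stat(\cL_t,\cdot)+\tau^2/8\qquad\text{on }\{\cL_t\le h^2\}.
\end{equation}
The triangle inequality gives $|\cL_t^{1/2}-\cL_s^{1/2}|\le CR^4|t-s|$, which is at most $h/2$ when $|t-s|=1/J$. Thus, if one stage ends with loss at most $h^2/4$, the next starts with loss at most $h^2$. For a method as in the last assertion, \eqref{eq:working} then gives $\cL_{j/J}(\theta_j)\le\tau^2/4$ by induction on $j$. At $j=J$, \eqref{eq:errors} yields \eqref{eq:final}.

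It remains to count the steps in \eqref{eq:pgd}. By Lemma~\ref{lem:derivatives}, each second partial derivative of $\cL_t$ on $\Theta$ is $O(R^{4n+2}+\lambda R^3)=O(R^{4n+3})$. Hence $\nabla\cL_t$ is $\beta$-Lipschitz on $\Theta$ for large $R$. Let $\Delta$ be the diameter of $\Theta$, so that $1\le\Delta\le CR$. The next iterate $\theta^+$ minimizes the quadratic upper bound for $\cL_t$ over $\Theta$. Comparing it with the points of the segment that realizes $\Stat$ gives
\begin{equation}\label{eq:decrease}
\cL_t(\theta^+)\le\cL_t(\theta)-s\Stat(\cL_t,\theta)+\tfrac12\beta\Delta^2s^2\qquad(0\le s\le1).
\end{equation}
In particular, the loss does not increase within a stage. While $\cL=\cL_t(\theta)>\tau^2/4$, \eqref{eq:working} gives $\Stat(\cL_t,\theta)\ge\delta\cL/2$. With $s=\delta\cL/(2\beta\Delta^2)$ we obtain
\[
\cL_t(\theta^+)\le\cL-\frac{\delta^2\cL^2}{8\beta\Delta^2}.
\]
Each step therefore increases $1/\cL$ by at least $\delta^2/(8\beta\Delta^2)$. A stage takes at most $1+32\beta\Delta^2(\delta\tau)^{-2}\le CmR^{4n+6}\tau^{-2}$ steps, and there are $J$ stages.
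\end{proof}

\begin{corollary}[Rates]\label{cor:rates}
Assume \eqref{eq:D}, and fix $(\kappa,q)$ admissible for $M_*$. For every $\gamma>0$, the procedure can be set up to reach $\norm{u_{\theta_J}-u^*}_{C^2(\Om)}\le\eps$ with $O(\eps^{-\gamma})$ units, $O(\eps^{-\gamma})$ sample points and $O(\eps^{-2-\gamma})$ gradient steps as $\eps\downarrow0$.
\end{corollary}
\begin{proof}
Take $\tau=R^{-K}$ and $R=C\eps^{-1/(K-4n-4)}$. Use regular grids for \eqref{eq:N} and samples of size $\lceil h^{-n-1}\rceil$ satisfying \eqref{eq:Q}. The width and the sample sizes are bounded by powers of $R$ that do not depend on $K$, and the number of steps is $O(R^{2K+10n+18})$. Choose $K$ large.
\end{proof}

\begin{remark}[Aleksandrov solutions]
Keep the domain, but suppose only that $f\in C(\Om)$ is nonnegative and $g$ is continuous. Choose data $f',g'$ satisfying \eqref{eq:D}. Comparison with a quadratic barrier shows that the two Aleksandrov solutions differ by at most $\norm{g-g'}_\infty+\frac12\norm{f-f'}_\infty^{1/n}$. Training on smoothed data therefore approximates the Aleksandrov solution uniformly. In this case $\kappa$ and $q$ depend on the accuracy, and we claim no rate.
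\end{remark}

\section{A Sobolev loss without continuation}\label{sec:sobolev}

Let $k=2n+5$ and $\cY=H^k(\Omega)\times H^{k+2}(\partial\Omega)$. Its squared norm is the sum of the squared $L^2$ norms of all derivatives up to the stated orders, with covariant derivatives on the boundary. Define
\[
\cR(u)=\bigl(\log\det D^2u-\log f,\ (u-g)|_{\partial\Omega}\bigr),\qquad
\cS(\theta)=\norm{\cR(u_\theta)}_\cY^2,
\]
with $\cS(\theta)=\infty$ if $D^2u_\theta$ is singular somewhere on $\Om$.

\begin{theorem}[Stationary points below a prescribed level]\label{thm:sobolev}
Assume \eqref{eq:D} and let $E>0$. There is $M_E$ such that, if $(\kappa,q)$ is admissible for $M_E$, the following holds for every $K$ and $R\ge R_0$, under \eqref{eq:N}. Every $\theta\in\Theta$ with $\cS(\theta)\le E$ satisfies
\[
\cS(\theta)\le C\Stat(\cS,\theta)+R^{-2K},\qquad
\norm{u_\theta-u^*}_{H^{k+2}(\Omega)}^2\le C\cS(\theta).
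\]
Here $C$ and $R_0$ also depend on $E$.
\end{theorem}
\noindent See Appendix~\ref{app:sobolev} for the proof.

\begin{corollary}[Descent on a fixed loss]\label{cor:plain}
Under the hypotheses of Theorem~\ref{thm:sobolev}, run projected gradient descent on $\cS$ with a sufficiently small constant step, from any $\theta^{(0)}\in\Theta$ with $\cS(\theta^{(0)})\le E$. Then
\[
\limsup_{i\to\infty}\norm{u_{\theta^{(i)}}-u^*}_{H^{k+2}(\Omega)}\le CR^{-K}.
\]
\end{corollary}
\begin{proof}
By Lemma~\ref{lem:apriori}, $D^2u_\theta$ is uniformly positive definite on $\{\cS\le E\}$. This set is therefore compact, and $\cS$ is smooth in a neighborhood of it. For a small enough step $\beta^{-1}$, inequality \eqref{eq:decrease} holds for $\cS$ at all points of the set. The iterates stay in the set, and the decrements of $\cS$ are summable. Hence $\Stat(\cS,\theta^{(i)})\to0$, and Theorem~\ref{thm:sobolev} applies.
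\end{proof}

For example, one may take $E=1+\norm{\cR(|x|^2/2)}_\cY^2$ and start at the paraboloid network of Lemma~\ref{lem:ridge}, constructed with order $k+2$.

\section{Discussion and limitations}\label{sec:limitations}
\paragraph{Architecture.}
The proofs use the rank-one structure through \eqref{eq:direction}. They also use the division into two kinds of units: the recurrent units have bounded inner weights, which keeps $\rho$ smooth as the resolution grows. The admissible values of $\kappa$ and $q$ depend on a priori estimates for the problem. No single pair is claimed to work for all data.

\paragraph{Loss and optimizer.}
Theorem~\ref{thm:training} uses the sampled determinant loss, with continuation and a growing boundary weight. Theorem~\ref{thm:sobolev} needs neither, but its loss is integrated exactly and contains high derivatives. We do not know whether descent on \eqref{eq:loss} converges from a distant start without continuation. The training runs of \citet{vazquez2026}, which use a full matrix $W$, Adam and L-BFGS, are outside our hypotheses.

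\paragraph{Size of the constants.}
The powers of $R$ were chosen for convenience, and the thresholds are not explicit. The rates describe the limit of high accuracy in fixed dimension. They are not practical parameter recommendations, and we report no experiments.

\section{Conclusion}
A single scalar feedback loop changes what descent can achieve in a convex network. It makes a positive multiple of the error a feasible direction, and it makes small smooth corrections of either sign feasible as well, both up to arbitrarily high order in the resolution. For smooth nondegenerate Monge--Amp\`ere problems and admissible gain and contraction bound, this yields gradient domination and a convergent training procedure. The approximation, sampling and optimization errors are controlled together, and the contraction gap stays fixed as the accuracy increases.

\appendix
\numberwithin{equation}{section}
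\section{Proofs of the approximation lemmas}\label{app:approx}

\subsection{Proof of Lemma~\ref{lem:ridge}}
The first step parallels the fact that smooth symmetric bodies near a ball are zonoids \citep{schneider2014}. The last uses the duality argument for positive quadrature of \citet{mhaskar2001}.

\begin{proof}
\emph{Plane waves.}
Extend $H-|x|^2/2$ to a function $H_1$ with fixed compact support, using an extension operator that is bounded in every $C^j$. For a unit vector $p$, put
\[
F_p(s)=(2\pi)^{-n}\operatorname{Re}\int_0^\infty\widehat{H_1}(yp)\,e^{iys}y^{n-1}\,dy .
\]
Fourier inversion gives $H_1(x)=\int_{S^{n-1}}F_p(p\cdot x)\,dp$, and $|F_p^{(j)}|\le C_j\norm{H_1}_{C^{n+j+1}}$. With $c_1=3\cdot2^{-n}$, define for $p\in[-1,1]^n$
\[
F(p,s)=\tfrac12c_1s^2+2|p|^{1-n}\,\one_{\{1/2\le|p|\le1\}}\,F_{p/|p|}(s/|p|).
\]
Then $H(x)=\int_{[-1,1]^n}F(p,p\cdot x)\,dp$ on $\Om$. If $c_0$ is small, then $2c_1/3\le\partial_s^2F\le4c_1/3$ everywhere.

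\emph{Softplus profiles.}
Fix an integer $N$, large in terms of $K$. For a function $\varrho$ on $\R$ with bounded derivatives of all orders, let
\[
T\varrho(s)=R^{-1}\int_{-1}^1\phi\bigl(R(s-b)\bigr)\varrho(b)\,db .
\]
The function $\phi''$ is an even probability density, and it decays exponentially with all its derivatives. Let $\mu_j$ be its moments. On $|s|\le1/2$, the function $(T\varrho)''$ equals $\int_\R\phi''(z)\varrho(s+z/R)\,dz$, up to an error that is exponentially small in $R$ with all derivatives. By Taylor's formula,
\[
(T\varrho)''=\sum_{j<N}\frac{\mu_j}{j!}R^{-j}\varrho^{(j)}+O(R^{-N})\qquad\text{in }C^N[-\tfrac12,\tfrac12].
\]
Let $\sum_ja_jz^j$ be the formal reciprocal of $\sum_j\mu_jz^j/j!$, so that $a_0=1$. Take
\[
\varrho(p,b)=\sum_{j<N}a_jR^{-j}\,\partial_s^{j+2}F(p,b).
\]
For large $R$ we have $c_1/2\le\varrho\le2c_1$. Moreover $T\varrho(p,\cdot)-F(p,\cdot)$ is an affine function with bounded coefficients, up to $O(R^{-N})$ in $C^N[-\frac12,\frac12]$. Since $|p\cdot x|\le1/2$, we may integrate in $p$. Substituting $\omega=R(p,-b)$ gives
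\begin{equation}\label{eq:integral}
H=\int\phi(\omega\cdot\bar x)\,d\pi(\omega)+\alpha\cdot\bar x+O(R^{-N})\qquad\text{in }C^N(\Om).
\end{equation}
Here $|\alpha|\le C$, and $\pi$ is a positive measure on $[-R,R]^{n+1}$ of mass at most $C/R$, whose density varies by a factor of at most four.

\emph{Positive quadrature.}
Divide $[-R,R]^{n+1}$ into equal closed cubes $Q$ of side comparable to $R^{-1/2}$. Every point of $Q$ is within $2/R$ of a net point in $Q$. Let $P$ be a polynomial of degree less than $N$ that is nonnegative at these net points. Equivalence of norms on polynomials, after rescaling $Q$, gives
\[
P\ge-CR^{-1/2}\norm P_{L^\infty(Q)}\ \text{ on }Q,\qquad
\int_Q|P|\,d\pi\ge C^{-1}\pi(Q)\norm P_{L^\infty(Q)} .
\]
Hence $\int_QP\,d\pi\ge0$ for large $R$. By Farkas' lemma, there are nonnegative weights at the net points in $Q$ that integrate all polynomials of degree less than $N$ exactly. Their sum is $\pi(Q)$.

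A derivative of $\phi(\omega\cdot\bar x)$ of order $N$ in $\omega$ and of order at most $K$ in $x$ is $O(R^K)$. Replacing $\pi$ in \eqref{eq:integral} by these weights therefore causes an error $O(R^{K-N/2})$ in $C^K(\Om)$. Take $N=4K+2$ and $R$ large.
\end{proof}

\subsection{Proof of Lemma~\ref{lem:caps}}
\begin{proof}
We use Laplace's method, with constants depending only on $\Omega$ and $M$. Extend $v$ to $\R^n$ with bounded $C^{n+6}$ norm. On a convex neighborhood $U$ of $\Om$, of thickness bounded below, we have $D^2v\succeq I/(2M)$. Choose $c$ so that $\zeta=v-|x|^2/2+c$ is nonnegative on $U$. Choose a nonnegative smooth cutoff $\vartheta$ supported in $U$ and equal to one on $\Om$. Put
\[
a(y)=\frac{\vartheta(y)\zeta(y)\sqrt{\det D^2v(y)}}{\int_{\R^n}\phi(-|z|^2/2)\,dz},\qquad
\omega(y)=-\kappa\bigl(\nabla v(y),\ v(y)-y\cdot\nabla v(y)\bigr),
\]
with $a=0$ outside $U$. Let $\nu$ be the image of $\kappa^{n/2}a(y)\,dy$ under $y\mapsto\omega(y)$. Its mass is $O(\kappa^{n/2})$, and $\norm{\omega(y)}_\infty\le C\kappa\le\kappa^2$ for large $\kappa$.

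For $x\in\Om$, substitute $y=x+\tau z$ with $\tau=\kappa^{-1/2}$. By Taylor's formula, $\kappa v(x)+\omega(y)\cdot\bar x=Q(x,\tau,z)$, where
\[
Q(x,\tau,z)=\int_0^1s\,z^\top D^2v(x+s\tau z)\,z\,ds .
\]
The integral in the lemma is therefore
\[
I(x,\tau)=\int_{\R^n}\phi\bigl(-Q(x,\tau,z)\bigr)\,a(x+\tau z)\,dz .
\]
This expression is defined for all $0\le\tau\le1$, and $I(x,0)=\zeta(x)$. On the support of the integrand, convexity of $U$ gives $Q\ge|z|^2/(4M)$. Also $|\phi^{(j)}(s)|\le C_je^s$ for $s\le0$. Thus the derivatives of the integrand, of order at most $n+3$ in $x$ and at most one in $\tau$, are bounded by $C(1+|z|)^Ce^{-|z|^2/(4M)}$. They involve at most $n+6$ derivatives of $v$. It follows that $\norm{I(\cdot,\tau)-\zeta}_{C^{n+3}}\le C\tau$.
\end{proof}

\section{Proof of the inverse and sampling estimates}\label{app:inverse}
\begin{proof}[Proof of Lemma~\ref{lem:inverse}]
For an integer $j>s$ and $0<\ell\le1$, the Sobolev interpolation inequality reads
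\[
\norm\chi_{H^s}\le C\bigl(\ell^{-s}\norm\chi_\Omega+\ell^{j-s}\norm\chi_{H^j}\bigr).
\]
With $\ell=R^{-2}$, the second term is $O(R^{2s+2n-j})$. A large $j$ gives \eqref{eq:inverse}. Taking $s=n+1$ shows that
\[
\norm\chi_{C^1}\le CR^{2n+2}\bigl(\norm\chi_\Omega+R^{-K}\bigr).
\]
Apply \eqref{eq:Q} to $\chi\chi'$ and use $hR^{4n+4}=1/R$ to obtain \eqref{eq:products}. For $\chi'=\chi$ and large $R$, this implies
\[
\bigl|\norm\chi_X-\norm\chi_\Omega\bigr|\le\tfrac12\bigl(\norm\chi_\Omega+R^{-K}\bigr),
\]
which gives \eqref{eq:equivalent}. The same interpolation and embedding inequalities hold on the compact manifold $\partial\Omega$.
\end{proof}

\section{Proofs for the Sobolev loss}\label{app:sobolev}
In this appendix $\norm\cdot$ and $\ip\cdot\cdot$ refer to $\cY$, and $\norm\cdot_-$ is the norm of $H^{k-1}(\Omega)\times H^{k+1}(\partial\Omega)$. Put
\[
\norm e_\cX=\norm e_{H^{k+2}(\Omega)}+\norm e_{H^{k+2}(\partial\Omega)},\qquad
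\cR'(u)e=\bigl((D^2u)^{-1}:D^2e,\ e|_{\partial\Omega}\bigr).
\]
All these Sobolev spaces are algebras. We use the Moser inequalities \citep[Chapter 13, Section 3]{taylor2011}: for $1\le|\mu|\le j$ and smooth $F$,
\begin{equation}\label{eq:moser}
\begin{aligned}
\norm{ab}_{H^j}&\le C\bigl(\norm a_\infty\norm b_{H^j}+\norm a_{H^j}\norm b_\infty\bigr),\\
\norm{\partial^\mu(ab)-a\,\partial^\mu b}_{L^2}&\le C\bigl(\norm a_{C^1}\norm b_{H^{j-1}}+\norm a_{H^j}\norm b_\infty\bigr),\\
\norm{F(a)}_{H^j}&\le C\bigl(F,\norm a_\infty\bigr)\bigl(1+\norm a_{H^j}\bigr).
\end{aligned}
\end{equation}

\subsection{A priori estimates}
Let $a$ be a smooth symmetric matrix field with $a\succeq I/M$ and $\norm a_{C^1}\le M$. For smooth $e$, the standard tame elliptic estimate is
\begin{equation}\label{eq:tame}
\norm e_{H^{j+2}}\le C_{j,M}\bigl(\norm{a:D^2e}_{H^j}+\norm e_{H^{j+2}(\partial\Omega)}+\norm a_{H^j}\norm e_{C^2}\bigr).
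\end{equation}
For $j=0$ it holds without the last term \citep[Chapter 9]{gilbarg2001}. The general case follows by the usual induction: differentiate tangentially in flattening charts, recover normal derivatives from the equation, and bound the commutators by \eqref{eq:moser}.

\begin{lemma}\label{lem:apriori}
Let $\mathcal U_E$ be the set of $u\in C^\infty(\Om)$ with $D^2u\succ0$ on $\Om$ and $\norm{\cR(u)}^2\le E$. Then $\mathcal U_E$ is bounded in $\norm\cdot_\cX$ and is contained in some $\mathcal V_{M_E}$. For $u,v\in\mathcal U_E$ and smooth $\chi$,
\begin{gather*}
\norm{v-u}_\cX\le C\norm{\cR(v)-\cR(u)},\qquad
\norm{v-u}_{H^{k+1}}\le C\norm{\cR(v)-\cR(u)}_-,\\
\norm\chi_\cX\le C\norm{\cR'(v)\chi}.
\end{gather*}
The constants depend only on $\Omega,f,g,E$.
\end{lemma}
\begin{proof}
By Sobolev embedding, $\log\det D^2u$ and $u|_{\partial\Omega}$ are bounded in $C^4$. Theorem~\ref{thm:cns} bounds $u$ in $C^3$ and bounds $D^2u$ from below. For any two functions $u,v$ with such bounds,
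\begin{equation}\label{eq:difference}
\begin{gathered}
\log\det D^2v-\log\det D^2u=a:D^2(v-u),\\
a=\int_0^1\bigl((1-s)D^2u+sD^2v\bigr)^{-1}ds .
\end{gathered}
\end{equation}
This field $a$ is uniformly elliptic and bounded in $C^1$.

First let $v$ be a mollification of an extension of $u$, chosen so that $\norm{v-u}_{C^2}\le\eta$, $\norm v_{C^3}\le C$ and $\norm v_{C^{k+2}}\le C_\eta$. For small $\eta$ it is uniformly convex. By \eqref{eq:moser}, $\norm a_{H^k}\le C_\eta+C\norm u_{H^{k+2}}$. Thus \eqref{eq:tame} gives
\[
\norm u_{H^{k+2}}\le C_\eta+C\eta\norm u_{H^{k+2}} .
\]
A small $\eta$ bounds $u$ in $H^{k+2}$, which embeds in $C^{n+6}$. The boundary norm is bounded by assumption.

Now let $u,v\in\mathcal U_E$. The field $a$ in \eqref{eq:difference} and the field $(D^2v)^{-1}$ are bounded in $H^k$. For $j\in\{k-1,k\}$, the last term of \eqref{eq:tame} can be absorbed, using $\norm e_{C^2}\le\eta\norm e_{H^{j+2}}+C_\eta\norm e_{H^2}$ and the case $j=0$. This proves the three inequalities.
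\end{proof}

\subsection{Proof of Theorem~\ref{thm:sobolev}}
\begin{proof}
The error bound is Lemma~\ref{lem:apriori} with $v=u^*$. For the other inequality we may assume $K\ge k+2$. Write $u=u_\theta$ and $r=\cR(u)$. We use two small numbers $\Lambda,\eta\in(0,1)$, to be chosen in this order. Constants $C$ depend on neither.

\emph{Step 1: splitting the residual.}
Choose orthogonal projections $P_1,P_2,\dots$ of $\cY$ onto nested finite-dimensional spaces of smooth pairs, and numbers $N_j\ge1$, such that for all $y\in\cY$
\begin{equation}\label{eq:projections}
\norm{P_jy}\le\eta\norm y+N_j\norm y_-,\qquad
\norm{(I-P_{j+1})y}_-\le\eta N_j^{-1}\norm y .
\end{equation}
Given $P_j$, the number $N_j$ exists because a bounded sequence that tends to zero in $\norm\cdot_-$ tends to zero weakly in $\cY$. Given $N_j$, the projection $P_{j+1}$ exists by Rellich's theorem and the density of smooth pairs. These choices do not depend on $\theta$ or $R$.

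By orthogonality, some $j\le\lceil\eta^{-2}\rceil$ satisfies $\norm{(P_{j+1}-P_j)r}\le\eta\norm r$. Put
\[
r_0=P_{j+1}r,\qquad r_1=r-r_0 .
\]
By Theorem~\ref{thm:cns} there is $v\in\mathcal U_E$ with $\cR(v)=r_0$. Let $\chi$ solve the linear Dirichlet problem $\cR'(v)\chi=-r_0$, and put $e=v-u$. Lemma~\ref{lem:apriori} and \eqref{eq:projections} give
\begin{equation}\label{eq:split}
\norm e_\cX\le C\norm{r_1},\qquad\norm e_{H^{k+1}}\le C\eta\norm r,\qquad\norm\chi_\cX\le C\norm{r_0}.
\end{equation}

\emph{Step 2: a feasible direction.}
Let $\psi=\Lambda B_\theta(\cdot,v)\chi$. By \eqref{eq:split}, $\norm\psi_{C^{n+3}}\le C\Lambda$, which is at most $c_0\delta/2$ for small $\Lambda$. The pair $r_0$ lies in a bounded subset of a fixed finite-dimensional space of smooth pairs. Hence every derivative of $v$ and $\psi$ has a bound that is independent of $\theta$ and $R$. For large $R$, apply Proposition~\ref{prop:comparison} with order $K+1$. Lemma~\ref{lem:direction} gives
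\[
\dot u=\rho e+\Lambda\rho'\chi+\xi,\qquad\rho'=B_\theta(\cdot,v)/B_\theta(\cdot,u).
\]
By Lemma~\ref{lem:derivatives} and \eqref{eq:moser},
\[
\rho\ge\delta,\qquad\norm\rho_\cX\le C,\qquad\norm{\rho'-1}_\cX\le C\norm e_\cX,\qquad\norm\xi_\cX\le CR^{-K-1}.
\]

\emph{Step 3: the term $\rho e$.}
We have $\cR(v)-\cR(u)=-r_1$. The Taylor remainder $\cR(v)-\cR(u)-\cR'(u)e$ is quadratic in $D^2e$, with coefficients bounded in $H^k$. Its norm is therefore at most $C\norm e_{C^2}\norm e_\cX\le C\eta\norm r$. The product rule gives
\[
\norm{\cR'(u)(\rho e)-\rho\,\cR'(u)e}\le C\norm e_{H^{k+1}}\le C\eta\norm r .
\]
Thus $\norm{\cR'(u)(\rho e)+\rho r_1}\le C\eta\norm r$.

The commutator inequality in \eqref{eq:moser} and the bound $\rho\ge\delta$ yield
\[
\ip{r_1}{\rho r_1}\ge\delta\norm{r_1}^2-C\norm{r_1}\norm{r_1}_-\ge\delta\norm{r_1}^2-C\eta\norm r^2 .
\]
Multiplication by $\rho$ is bounded in both $\norm\cdot$ and $\norm\cdot_-$. Hence \eqref{eq:projections} gives $\norm{P_j(\rho r_1)}\le C\eta\norm r$. Since $\norm{r_0-P_jr}\le\eta\norm r$, it follows that $|\ip{r_0}{\rho r_1}|\le C\eta\norm r^2$. Altogether,
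\begin{equation}\label{eq:high}
-\ip r{\cR'(u)(\rho e)}\ge\delta\norm{r_1}^2-C\eta\norm r^2 .
\end{equation}

\emph{Step 4: conclusion.}
The operator $\cR'(u)$ is bounded from $\cX$ to $\cY$, and it differs from $\cR'(v)$ by at most $C\norm e_\cX$ in operator norm. By \eqref{eq:split},
\[
\norm{\cR'(u)(\rho'\chi)+r_0}\le C\norm{r_0}\norm{r_1}.
\]
Combine this with \eqref{eq:high} and $\norm r\le\sqrt E$:
\begin{align*}
\tfrac12\Stat(\cS,\theta)&\ge-\ip r{\cR'(u)\dot u}\\
&\ge\delta\norm{r_1}^2+\Lambda\norm{r_0}^2-C\Lambda\norm{r_0}\norm{r_1}-C\eta\norm r^2-CR^{-K-1}\norm r .
\end{align*}
Fix $\Lambda$ small enough for Step 2 and so that $\Lambda(1+C^2)\le2\delta$. The first three terms are then at least $\Lambda\norm r^2/2$. Next fix $\eta$ with $C\eta\le\Lambda/8$. By Young's inequality,
\[
\tfrac12\Stat(\cS,\theta)\ge\frac\Lambda4\norm r^2-\frac{2C^2}\Lambda R^{-2K-2}.
\]
For large $R$ this gives $\cS(\theta)\le2\Lambda^{-1}\Stat(\cS,\theta)+R^{-2K}$.
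\end{proof}

\end{document}
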